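\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\err}{\mathsf{err}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\WD}{\mathsf{WD}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\supp}{\operatorname{supp}}
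\newcommand{\mtest}{m^{\mathrm{test}}}
\newcommand{\mest}{m^{\mathrm{est}}}
\newcommand{\memp}{m^{\mathrm{emp}}}

\title{Witness Dimension Characterizes\\ Distribution-Free Sample-Based Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VC dimension determines which classes of boolean functions can be learned from random examples. We define a combinatorial dimension that determines which classes can be \emph{tested} from random examples. Up to the dependence on the distance parameter, every class of dimension $d$ satisfies
\[
\sqrt d\ \lesssim\ \text{samples for testing}\ \lesssim\ d,
\qquad
\frac d{\log d}\ \lesssim\ \text{samples for distance estimation}\ \lesssim\ d,
\]
and each of the four bounds is attained. We deduce a general answer to the testing vs.~learning question: up to a square in the sample size, a tester can save only by ignoring points whose labels are unconstrained.
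\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

Before paying for enough data to fit a model, it is sensible to ask whether the model can fit at all. Suppose we have chosen a class $\cH$ of functions $\cX\to\zo$. We receive examples $(x,f(x))$, where $f$ is unknown and $x$ comes from an unknown distribution $\cD$. Write $\dist_\cD(f,\cH)=\min_{h\in\cH}\Prb_{x\sim\cD}[f(x)\ne h(x)]$. There are two natural tasks, each to be solved with probability $3/4$:
\begin{enumerate}
\item \textbf{Testing:} accept if $f\in\cH$, and reject if $\dist_\cD(f,\cH)>\eps$.
\item \textbf{Distance estimation:} output $\dist_\cD(f,\cH)$ up to an additive error of $\eps$.
\end{enumerate}
Both can be attempted by looking at the training error.

\begin{algorithm}[h]
\caption{Training error}\label{alg}
\begin{algorithmic}[1]
\State Draw a sample $S$.
\State Compute $\err(S)$, the smallest fraction of $S$ misclassified by any $h\in\cH$.
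\State To estimate, output $\err(S)$. To test, accept if and only if $\err(S)=0$.
\end{algorithmic}
\end{algorithm}

For PAC learning, the VC dimension tells us how many examples are needed. Distribution-free testing was defined by Goldreich, Goldwasser, and Ron \cite{GGR98} as the decision version of PAC learning, but it has had no such parameter \cite{BFH21,FH25}. Tight bounds have been found one class at a time, for instance for juntas by Beretta, Harms, and Koch \cite{BHK25} and for halfspaces in \cite{CFHPS26}. The authors of \cite{BHK25} name a general theory, comparable to that of learning, as the aim of this line of work. To our knowledge, it was not even known which classes are testable with finitely many samples.

We give a dimension that answers this. An \emph{example} is a pair $(x,y)\in\cX\times\zo$. A collection of examples is \emph{realizable} if some $h\in\cH$ agrees with all of them.

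\begin{definition}[Witness Dimension]
An \emph{$\eps$-witness} under $\cD$ is a set $W$ of examples, with at most one label per point, such that
\[
\forall h\in\cH:\qquad \sum_{(x,y)\in W:\ h(x)\ne y}\cD(x)>\eps .
\]
Consider a rooted tree with all leaves at depth $d$ and edges labelled by examples. It is an \emph{$\eps$-witness tree} if the labels leaving each internal node form an $\eps$-witness under $\cD$. It is \emph{shattered} if every root-to-leaf path is realizable. The \emph{witness dimension} $\WD_\eps(\cH)$ is the supremum of the depths of shattered $\eps$-witness trees, over all $\cD$.
\end{definition}

This resembles a Littlestone tree \cite{Lit88}, whose nodes branch on contradictory pairs $\{(x,0),(x,1)\}$. Such a pair is irrelevant to a tester, since no function $f$ produces it. A witness is a contradiction that a function can produce, and that is heavy under one distribution common to the whole tree.

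\begin{theorem}[Informal]\label{thm:informal}
A class is testable for every $\eps>0$ if and only if its witness dimension is finite for every $\eps>0$. For constant $\eps$, and up to rescaling $\eps$ by a universal constant, a class of witness dimension $d$ has sample complexity
\begin{itemize}
\item between $\Omega(\sqrt d)$ and $O(d)$ for testing;
\item between $\Omega(d/\log d)$ and $O(d)$ for distance estimation;
\item $\Theta(d)$ for convergence of the training error to the true distance.
\end{itemize}
\end{theorem}

The lower bounds hold for all algorithms, including those with two-sided error, and Algorithm~\ref{alg} attains the upper bounds. None of them depends on the size of the domain.

The theorem determines the sample size for testing only up to a square. Table~\ref{tab} shows that nothing sharper holds in terms of $d$. Monotone functions and halfspaces are at the two ends of the range, and juntas realize every exponent in between. For distance estimation, bounded support and halfspaces are at the two ends.

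\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Class & Learning & Witness dimension & Testing\\
\midrule
$f(x)=1$ whenever $x_1=1$ & $2^n$ & $0$ & $1$ \cite{GGR98}\\
Monotone functions & $2^n/\sqrt n$ & $2^n/\sqrt n$ & $2^{n/2}/n^{1/4}$ (this paper)\\
$k$-juntas, with $L=\log\binom nk$ & $2^k+L$ & $2^k+L$ & $\sqrt{2^kL}+L$ \cite{BHK25}\\
At most $N$ ones on $[10N]$ & $N$ & $N$ & $N/\log N$ \cite{GR16,BFH21,FH25}\\
Halfspaces & $n$ & $n$ & $n$ \cite{CFHPS26}\\
\bottomrule
\end{tabular}
\caption{Orders of growth for small constant $\eps$. The domain is $\zo^n$ unless stated otherwise, and $2\le k\le n/e$. See Appendix~\ref{app:examples}.}\label{tab}
\end{table}

\subsection{The Big Picture: Two Ways to Beat Learning}

The first two rows of the table show two reasons why testing can be much easier than learning. In the second row, the tester gains a square root from the birthday paradox. In the first row, half of the labels are \emph{free}: the learner must find them, but no setting of them leads out of the class. Could there be a third source of super-quadratic savings? We show that there is not, once the free points are allowed to depend on the target function and the distribution.

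A \emph{subcube} is the set of all completions of a partial function $\cX\to\{0,1,*\}$. Call a subcube \emph{$\eps$-safe} under $\cD$ if all its members are within distance $\eps$ of $\cH$. For finite $\cX$, let $\SC_\eps(\cH)$ be the logarithm of the number of $\eps$-safe subcubes needed to cover $\cH$, maximized over $\cD$.

\begin{theorem}[Testing vs.~Learning]\label{thm:learning}
Let $\eps\in(0,1/10)$ and $d=\WD_\eps(\cH)$.
\begin{enumerate}
\item There is an algorithm which, given $\cD$ and $O(\frac{d+1}\eps\log\frac1\eps)$ examples labelled by $f\in\cH$, outputs with probability $3/4$ a $2\eps$-safe subcube that is within distance $\eps$ of $f$.
\item If $\cX$ is finite, then $\SC_\eps(\cH)\le d\log(2|\cX|+1)$ and $\WD_{2\eps}(\cH)=O((\SC_\eps(\cH)+1)/\eps^3)$.
\end{enumerate}
\end{theorem}

So, for constant $\eps$, any $m$-sample tester implies that $O(m^2)$ labels suffice to learn the function outside a set of free points. A class is easy to learn when every distribution admits a small cover by balls \cite{Hau95}. It is easy to test when every distribution admits a small cover by safe subcubes.

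We can also identify classes where the birthday saving occurs. Say that $\cH$ is \emph{$r$-local} if every finite non-realizable set of examples, with at most one label per point, has a non-realizable subset of size at most $r$.

\begin{theorem}\label{thm:local}
Let $\eps\in(0,1/10)$ and $d=\WD_\eps(\cH)$. If $\cH$ is $r$-local, then Algorithm~\ref{alg} tests $\cH$ with distance parameter $3\eps$ using $O((d+1)^{1-1/r}\eps^{-3}\log\frac1\eps)$ samples.
\end{theorem}

For $r=2$ this matches our lower bound. In the sense of Theorem~\ref{thm:informal}, every class defined by pairwise constraints, such as the monotone functions on any poset, has sample complexity $\Theta(\sqrt d)$. These classes therefore gain nothing from two-sided error, which answers a question of \cite{BHK25} for them. We do not classify all classes with this property.

\subsection{Comparison to Other Characterizations}

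The closest work in our model is by Blais, Ferreira Pinto Jr., and Harms \cite{BFH21}. Their lower VC dimension gives lower bounds for many classes. It is not a characterization, and does not apply to monotone functions, for example. Goldreich and Ron \cite{GR16} convert distribution-free testers into one-sided testers for the uniform distribution, with a roughly quadratic loss. For a \emph{fixed} distribution, Blais and Yoshida \cite{BY19} characterize constant-sample testability under the uniform distribution by partial symmetry, and \cite{BBBY12} define a testing dimension through indistinguishable distributions over functions.

Our proofs use hypergraph containers, which Blais and Seth \cite{BS23} brought to graph property testing. Carenini, Seth, and Yoshida \cite{CSY26} characterize one-sided testability of graph properties by containers. We also pass from testing to distance estimation, a theme of \cite{FN07,CFGMS22,CaS26}. For that step we adapt the method of Blanc and Valiant \cite{BV24}, whose general theorem has quartic overhead.

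Some of the ideas have relatives in other areas. Requiring witnesses to be heavy under one distribution is similar to smoothed online learning \cite{HRS21}. In Appendix~\ref{app:td} we show that, at a quadratic cost, the tree and the common distribution can be replaced by a VC-style definition. This is similar to Holmsen's theorem that colorful Helly properties imply fractional ones \cite{Hol20}.

\subsection{Proof Overview}

Throughout, $\cH$ is nonempty, logarithms are natural, and $O(\cdot)$ hides universal constants. The domain $\cX$ is arbitrary, but all distributions on it are finitely supported. This is no restriction when $\cX$ is finite.

An \emph{input} $P$ is the distribution of $(x,f(x))$, $x\sim\cD$, for some $f$ and $\cD$. For a nonnegative measure $R$ on examples, put
\[
\err(R)=\min_{h\in\cH}R(\{(x,y):h(x)\ne y\}),
\]
so that $\err(P)=\dist_\cD(f,\cH)$. For a sequence $S$ of examples, $\err(S)$ refers to its empirical distribution. We write $S_n$ for $n$ independent draws from $P$.

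Let $\mtest(\eps)$ and $\mest(\eps)$ be the optimal sample sizes for testing and distance estimation. Let $\memp(\eps)$ be the least $n\ge1$ such that $\E\,\err(S_n)\ge\err(P)-\eps$ for every input. Here is the precise form of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
For every class $\cH$ and every $\eps\in(0,1/10)$:
\begin{enumerate}
\item With $d=\WD_\eps(\cH)$, we have $\mtest(2\eps)=O(\frac{d+1}{\eps}\log\frac1\eps)$ and $\mest(2\eps),\memp(3\eps)=O(\frac{d+1}{\eps^2}\log\frac1\eps)$.
\item $\WD_{2\eps}(\cH)=O(\eps^{-3}\,\memp(\eps))$.
\item $\WD_{6\eps}(\cH)=O(\eps^{-5}\,(\mtest(\eps)+1/\eps)^2)$.
\item $\WD_{8\eps}(\cH)=O(\eps^{-7}\,M\log(M/\eps))$, where $M=\mest(\eps)+1$.
\end{enumerate}
\end{theorem}

We have not optimized the dependence on $\eps$. Any dimension for testing must be sensitive to the scale, however. Every function on $[N]$ is $\eps$-close to having at most $\lceil(1-\eps)N\rceil$ ones, so this class needs no samples at scale $\eps$. At every smaller scale its witness dimension is unbounded as $N\to\infty$.

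\subsubsection{Upper Bounds}

We imitate Littlestone's optimal online learner. If there is no deep shattered tree, then every realizable sample lies in a \emph{container} that is determined by $d$ of its examples and includes no witness. A far input puts noticeable mass outside each container, so a sample compression argument applies. The containers depend on $\cD$, but the tester never has to find them.

\subsubsection{Lower Bounds}

We must show that a good algorithm rules out deep trees. First suppose that the training error converges quickly. We walk down the tree while tracking the probability that the current path, together with a random set of examples, is realizable. An entropy inequality shows that every witness has an edge which reduces this probability by a constant factor. The probability cannot become too small on a realizable path, so the tree is shallow.

It remains to show that \emph{any} good algorithm forces the training error to converge. For a tester, we erase the mistakes of the best hypothesis on a sample of size $O(m^2)$. After conditioning on part of the sample, the rest looks to the tester like independent draws from a single distribution, which it must accept. For an estimator, we perturb $P$ and its empirical distribution so that the weights of each point have matching moments, which makes the two indistinguishable.

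\section{Upper Bounds}

We will use the following facts throughout.
\begin{itemize}
\item $\err$ is monotone and concave, and $\err(R)\le\err(R')+\sum_z(R(z)-R'(z))_+$.
\item $\E\,\err(S_n)$ is at most $\err(P)$ and is nondecreasing in $n$. Both follow from concavity. For the second, average over the leave-one-out subsamples of $S_{n+1}$.
\item By McDiarmid's inequality, $\err(S_n)$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2n}$.
\end{itemize}
We abbreviate $T\cup\{z\}$ by $T+z$.

\subsection{Containers from Shallow Trees}

Call a set of examples \emph{$\eps$-free} under $\cD$ if none of its subsets is an $\eps$-witness. Let $C$ be $\eps$-free and let $P$ be the input given by $f$ and $\cD$. The examples of $C$ that agree with $f$ do not form a witness, so
\begin{equation}\label{eq:free}
\err(P)\le\eps+1-P(C).
\end{equation}

\begin{lemma}\label{lem:containers}
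Suppose $\WD_\eps(\cH)\le d$, and fix $\cD$. One can assign an $\eps$-free set $C(T)$ to each finite realizable set $T$, so that every realizable set $F$ has a subset $T$ with $|T|\le d$ and $F\subseteq C(T)$.
\end{lemma}
\begin{proof}
Let $\rho(T)\in\{0,\dots,d\}$ be the largest depth of an $\eps$-witness tree under $\cD$ in which every path is realizable together with $T$. Define
\[
C(T)=\{z: T+z\text{ is realizable and }\rho(T+z)\ge\rho(T)\}.
\]
Suppose $C(T)$ contained a witness $W$. Branch on $W$ at the root, and below each $z\in W$ attach a tree for $T+z$, truncated to depth $\rho(T)$. This is a tree for $T$ of depth $\rho(T)+1$, a contradiction. So $C(T)$ is $\eps$-free.

Given $F$, start with $T=\emptyset$. While there is some $z\in F\setminus C(T)$, add it to $T$. Since $T+z\subseteq F$ is realizable, each step decreases $\rho$. Hence there are at most $d$ steps.
\end{proof}

\subsection{Upper Bounds on Testing, Estimation, and Learning}

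We follow the sample compression argument of \cite{LW86}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Fix an input $P$ and the containers for its marginal $\cD$. Let $n>d$. For each index set $I\subseteq[n]$ of size at most $d$ whose examples in $S_n$ are realizable, let $C_I$ be the container of those examples. There are at most $\Phi=(en/(d+1))^{d+1}$ index sets. Conditioning on the examples indexed by $I$ fixes $C_I$ and leaves the other examples independent.

\emph{Testing.} Let $\mathcal B$ be the event that some $C_I$ has $P(C_I)<1-\eps$ and contains the whole sample. Then
\begin{equation}\label{eq:bad}
\Prb[\mathcal B]\le\Phi\,(1-\eps)^{n-d}\le1/4
\end{equation}
for a suitable $n=O(\frac{d+1}\eps\log\frac1\eps)$. If $\err(P)>2\eps$, every container has mass below $1-\eps$ by \eqref{eq:free}. So Algorithm~\ref{alg} accepts only when $\mathcal B$ occurs. It always accepts when $f\in\cH$.

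\emph{Estimation.} Let $n\ge2d/\eps$. By Hoeffding's inequality, except with probability $\Phi e^{-\eps^2n/2}$, each $C_I$ contains at most a $P(C_I)+\eps$ fraction of the sample. The examples classified correctly by the best hypothesis lie in some $C_I$, and then \eqref{eq:free} gives
\[
1-\err(S_n)\le P(C_I)+\eps\le1-\err(P)+2\eps .
\]
The opposite deviation is bounded by McDiarmid's inequality. For a suitable $n=O(\frac{d+1}{\eps^2}\log\frac1\eps)$ we get
\begin{equation}\label{eq:conv}
\Prb\big[\,|\err(S_n)-\err(P)|>2\eps\,\big]\le\eps,
\end{equation}
which bounds both $\mest(2\eps)$ and $\memp(3\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
For item 1, the learner finds a container $C=C_I$ that holds the whole sample. By \eqref{eq:bad}, $P(C)\ge1-\eps$ with probability at least $3/4$. It outputs the partial function whose value at $x$ is $*$ if $C$ contains both labels of $x$, the unique label if $C$ contains one, and $0$ if $C$ contains none.

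This contradicts $f$ only where $(x,f(x))\notin C$, which has mass at most $\eps$. The graph of any completion leaves $C$ only at points with no label in $C$, which also have mass at most $\eps$. By \eqref{eq:free}, every completion is within distance $2\eps$ of $\cH$.

For item 2, apply Lemma~\ref{lem:containers} to the graph of $h\in\cH$. The functions whose graphs lie in the resulting $C(T)$ form a subcube containing $h$, and it is $\eps$-safe by \eqref{eq:free}. There are at most $(2|\cX|+1)^d$ choices of $T$. The converse bound is Corollary~\ref{cor:occam}(2) below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\err(P)>3\eps$ and take $n$ as in \eqref{eq:conv}, so that $\err(S_n)>\eps$ with probability at least $0.9$. In that case, choose a maximal family of disjoint index sets of size at most $r$ whose examples are non-realizable. The remaining examples are realizable by locality, so the family has at least $\eps n/r$ members.

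Keep each index independently with probability $p=\min\{1,(4r/(\eps n))^{1/r}\}$. Some member of the family survives with probability at least $1-e^{-4}$. At most $20pn$ indices are kept with probability at least $0.95$. The kept examples are independent draws from $P$. Hence a sample of size $\lceil20pn\rceil=O(n^{1-1/r}/\eps)$ is non-realizable with probability at least $3/4$.
\end{proof}

\section{Lower Bounds for Testing and Distance Estimation}

\subsection{A Potential Function for Witness Trees}

For a finite class and an input with $\err(P)>\eps$, the sample $S_N$ is realizable with probability at most $|\cH|e^{-\eps N}$. We show that any bound of this shape limits the witness dimension. The potential is adapted from the hard-core container argument of Campos and Samotij \cite{CS24}.

\begin{lemma}\label{lem:potential}
Let $b>0$ and $\eps,\delta\in(0,1]$. Suppose that every input with $\err(P)>\eps$ satisfies
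\[
\Prb[S_N\text{ is realizable}]\le e^{b-\delta N}\qquad\text{for all }N\ge0 .
\]
Then $\WD_\eps(\cH)\le32b/(\eps\delta^2)$.
\end{lemma}

We need a form of the edge-isoperimetric inequality.

\begin{claim}\label{clm:iso}
Let $G$ contain each element $z$ of a finite set independently with probability $1-e^{-\lambda_z}$. Let $\mathcal A$ be a family closed under taking subsets, and let $p=\Prb[G\in\mathcal A]$. Then
\[
p\log(1/p)\le\sum_z\lambda_z\,\Prb[G\in\mathcal A,\ G+z\notin\mathcal A].
\]
\end{claim}
\begin{proof}
Let $\varphi$ be the indicator of $\mathcal A$. The left side is $\mathrm{Ent}(\varphi)=\E[\varphi\log\varphi]-\E\varphi\log\E\varphi$. Subadditivity of entropy for product measures \cite[Theorem 4.10]{BLM13} states that $\mathrm{Ent}(\varphi)\le\sum_z\E\,\mathrm{Ent}_z(\varphi)$, where $\mathrm{Ent}_z$ is taken over coordinate $z$ with the others fixed.

With the other coordinates fixed, $\varphi$ is either constant or the indicator of $z\notin G$. Accordingly, $\mathrm{Ent}_z(\varphi)$ is $0$ or $\lambda_ze^{-\lambda_z}$. In both cases it equals $\lambda_z$ times the conditional probability that $G\in\mathcal A$ and $G+z\notin\mathcal A$.
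\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix $\cD$ and a shattered $\eps$-witness tree of depth $d$. We may discard examples outside the support of $\cD$. Put $\lambda=4b/(\eps\delta)$, and $\lambda_z=\lambda\cD(x)$ for $z=(x,y)$. Let $G$ contain each example $z$ independently with probability $1-e^{-\lambda_z}$. Define
\[
q(T)=\Prb[T\cup G\text{ is realizable}].
\]
If $T$ is realizable, then $q(T)\ge\Prb[G=\emptyset]=e^{-2\lambda}$.

We claim that for every $T$ and every witness $W$, some $z\in W$ has $q(T+z)\le(1-\delta/4)\,q(T)$. Let $w>\eps$ be the $\cD$-mass of the points of $W$. Normalizing $\cD$ on $W$ gives an input with error more than $\eps$. The set $G\cap W$ is distributed as the set of examples seen in $\Poi(\lambda w)$ draws from this input. Therefore
\[
p^*:=\Prb[G\cap W\text{ is realizable}]\le e^{b-\lambda w(1-e^{-\delta})}\le e^{b-\lambda w\delta/2}\le e^{-\lambda w\delta/4}.
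\]
Condition on $G\setminus W$, and apply Claim~\ref{clm:iso} to $G\cap W$ and the event that $T\cup G$ is realizable. Its conditional probability $p$ is at most $p^*$, so $p\log(1/p)\ge p\,\lambda w\delta/4$. Averaging over $G\setminus W$ gives
\[
q(T)\,\frac{\lambda w\delta}4\le\sum_{z\in W}\lambda_z\big(q(T)-q(T+z)\big).
\]
Since $\sum_{z\in W}\lambda_z=\lambda w$, the claim follows.

Now walk down the tree, always choosing such a $z$, with $T$ the set of labels seen so far. The final $T$ is realizable, so $e^{-2\lambda}\le q(T)\le e^{-\delta d/4}$. Hence $d\le8\lambda/\delta$.
\end{proof}

\begin{corollary}\label{cor:occam}
For every $\eps\in(0,1/2)$:
\begin{enumerate}
\item $\WD_{2\eps}(\cH)\le16\,\memp(\eps)/\eps^3$.
\item If $\cX$ is finite, then $\WD_{2\eps}(\cH)\le16\,(\SC_\eps(\cH)+1)/\eps^3$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\err(P)>2\eps$. For $N\ge\memp(\eps)$ we have $\E\,\err(S_N)>\eps$, so $S_N$ is realizable with probability at most $e^{-2\eps^2N}$. Thus Lemma~\ref{lem:potential} applies at scale $2\eps$ with $\delta=\eps^2$ and $b=\eps^2\memp(\eps)$. Its hypothesis is trivial for smaller $N$.

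For item 2, the fixed values of any $\eps$-safe subcube contradict $f$ on mass more than $\eps$, by the triangle inequality. A realizable sample agrees with the fixed values of some subcube in the cover. By the union bound, the lemma applies with $\delta=\eps$ and $b=\SC_\eps(\cH)+1$.
\end{proof}

Item 1 proves Theorem~\ref{thm:main}(2). It also reduces the remaining two parts of that theorem to upper bounds on $\memp$.

\subsection{Lower Bound for Testing}

We first show that a few examples from an adversarially erased sample look like a mixture of independent samples. The proof uses correlation rounding \cite{RT12}, as in \cite{BV24}.

\begin{lemma}\label{lem:erase}
There is a universal constant $C\ge100$ such that the following holds for $k\ge1$, $\alpha,\gamma\in(0,1]$, and $n\ge Ck^2/\gamma^2$. An adversary sees $Z_1,\dots,Z_n$, drawn independently from $P$, and replaces at most $\alpha n$ of them by $\bot$. Let $Y$ be a sequence of $k$ of the resulting symbols, drawn uniformly without replacement. Then there is a random distribution $\nu$ on $\supp(P)\cup\{\bot\}$ such that:
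\begin{enumerate}
\item The law of $Y$ is within TV distance $1/100$ of the mixture $\E[\nu^{\otimes k}]$.
\item With probability at least $9/10$, $\ \sum_{z\ne\bot}(P(z)-\nu(z))_+\le\alpha+\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B_i$ indicate that $Z_i$ is erased, and let $U_i=(Z_i,B_i)$. After a uniformly random permutation of the indices, the $U_i$ are exchangeable and the $Z_i$ are still independent draws from $P$. Put $L=10^4k$ and $\beta=2Lk/n$. Choose $C$ so that $\beta\le\gamma^2/400$.

For $t\le Lk$, the mutual information satisfies
\[
I(U_{\le t};Z_{>t})=I(B_{\le t};Z_{>t}\mid Z_{\le t})\le t .
\]
Since the $Z_j$ are independent, the left side is at least $\sum_{j>t}I(U_{\le t};Z_j)$. These terms are equal by exchangeability, so
\begin{equation}\label{eq:info}
I(U_{\le t};Z_{t+1})\le t/(n-t)\le\beta .
\end{equation}

Let $h_t=H(U_{t+1}\mid U_{\le t})$, which is nonincreasing in $t$ by exchangeability. By \eqref{eq:info}, for $t\le Lk$ it lies in $[H(P)-\beta,\,H(P)+\log2]$, an interval of length at most $1$. So we can fix $t\in\{0,k,\dots,(L-1)k\}$ with $h_t-h_{t+k}\le1/L$.

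Let $\mu$ be the conditional law of $U_{t+1}$ given $U_{\le t}$. It is also the conditional law of every later $U_j$. Let $\nu$ be the corresponding law of the symbol after erasure. The expected KL divergence from the conditional law of $(U_{t+1},\dots,U_{t+k})$ to $\mu^{\otimes k}$ is
\[
kh_t-\sum_{j=0}^{k-1}h_{t+j}\le k/L=10^{-4}.
\]
Pinsker's and Jensen's inequalities give item 1.

Let $\mu'$ be the marginal of $\mu$ on the example. The expected KL divergence from $\mu'$ to $P$ is the left side of \eqref{eq:info}. So $\E\|\mu'-P\|_\TV\le\gamma/20$, and $\|\mu'-P\|_\TV\le\gamma/2$ with probability at least $9/10$. Also $\nu(\bot)\le\alpha n/(n-t)\le\alpha+\beta$ always. The sum in item 2 is at most $\|\mu'-P\|_\TV+\nu(\bot)$, which completes the proof.
\end{proof}

The next lemma and Corollary~\ref{cor:occam}(1) prove Theorem~\ref{thm:main}(3).

\begin{lemma}
For $\eps\in(0,1/10)$, we have $\memp(3\eps)=O((\mtest(\eps)+1/\eps)^2/\eps^2)$.
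\end{lemma}
\begin{proof}
Let $A$ be a tester using $m=\mtest(\eps)$ samples. Put $k=m+\lceil3/\eps\rceil$ and $n=\lceil Ck^2/\eps^2\rceil$. We define a test $A'$ on $k$ symbols, some of which may be $\bot$. If the first $\lceil3/\eps\rceil$ symbols are all $\bot$, it accepts. Otherwise it takes the first example $z_0$, substitutes $z_0$ for each $\bot$ among the last $m$ symbols, and runs $A$ on those $m$ symbols.

Fix an input $P$. Let $\nu$ be any distribution on $\supp(P)\cup\{\bot\}$, and let $R_\nu$ be its unnormalized restriction to examples. When $A'$ is run on $\nu^{\otimes k}$, conditional on $z_0$, the tester $A$ receives independent draws from $R_\nu+\nu(\bot)\delta_{z_0}$. This is a valid input with the same support as $R_\nu$. Consequently:
\begin{itemize}
\item If $\err(R_\nu)=0$, then $A'$ accepts with probability at least $3/4$.
\item If $\err(R_\nu)>\eps$, then $\nu(\bot)<1-\eps$, and $A'$ accepts with probability at most $1/4+e^{-3}<0.3$.
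\end{itemize}

Let $a=\E\,\err(S_n)$ and $\alpha=\min\{1,a+\eps\}$. With probability at least $0.99$ we have $\err(S_n)\le\alpha$. In that case the adversary erases the mistakes of a best hypothesis, leaving a realizable set. Otherwise it erases nothing.

Drawing $k$ symbols with and without replacement differ by at most $k^2/n\le0.01$ in TV distance. Applying the first bullet to the empirical distribution of the erased sample, we see that $A'$ accepts $Y$ with probability at least $0.73$.

Take $\nu$ from Lemma~\ref{lem:erase} with $\gamma=\eps$. Then $A'$ accepts $\E[\nu^{\otimes k}]$ with probability at least $0.72$. By the second bullet, $\err(R_\nu)\le\eps$ with probability at least $0.42$. Some $\nu$ therefore satisfies both this and item 2 of Lemma~\ref{lem:erase}, and so
\[
\err(P)\le\err(R_\nu)+\sum_{z\ne\bot}(P(z)-\nu(z))_+\le\eps+\alpha+\eps\le a+3\eps. \qedhere
\]
\end{proof}

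\subsection{Lower Bound for Distance Estimation}

We use moment matching, as in the lower bounds for support size \cite{VV11,WY19}. Since $\cH$ is arbitrary, we can rely only on the Lipschitz property of $\err$. So we must match the moments while moving very little mass.

\begin{lemma}\label{lem:moments}
Let $\eta\in(0,1/2]$, let $L\ge1$ be an integer, and put $\theta=\eta^4/(100L)$. For $\lambda>0$ and $N\sim\Poi(\lambda)$, there are nonnegative random variables $U,V$, jointly distributed with $N$, such that
\[
\E|U-N|\le3\eta\lambda,\qquad \E|V-\lambda|\le3\eta\lambda,\qquad
\|\Poi(\theta U)-\Poi(\theta V)\|_\TV\le\lambda2^{-L}.
\]
Here $\Poi(\theta U)$ and $\Poi(\theta V)$ denote the mixture distributions.
\end{lemma}
\begin{proof}
If $\lambda\ge\eta^{-2}$, take $U=V=\lambda$ and use $\E|N-\lambda|\le\sqrt\lambda\le\eta\lambda$. Otherwise put $A=\lceil\eta^{-3}\rceil$ and $B=4AL^2/\eta$. Let $N'=N\cdot\mathbf 1[N\le A]$ and $\lambda'=\E N'$. Then
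\[
\E|N-N'|=\lambda-\lambda'=\lambda\,\Prb[N\ge A]\le\lambda^2/A\le\eta\lambda .
\]

\emph{A small correction.} For polynomials $p$ of degree at most $L$, define
\[
\Lambda(p)=\E[N'p(N')]-\lambda'p(\lambda')=\E\big[N'(p(N')-p(\lambda'))\big].
\]
Write $\|\cdot\|_J$ for the supremum norm on an interval $J$. Markov's inequality for polynomials states that $\|p'\|_{[0,B]}\le(2L^2/B)\|p\|_{[0,B]}$, so $A\|p'\|_{[0,B]}\le\frac\eta2\|p\|_{[0,B]}$. Since $\|p\|_{[0,B]}\le\|p\|_{[A,B]}+A\|p'\|_{[0,B]}$, we get $\|p\|_{[0,B]}\le2\|p\|_{[A,B]}$. Hence
\[
|\Lambda(p)|\le\lambda A\|p'\|_{[0,B]}\le\eta\lambda\|p\|_{[A,B]} .
\]
By the Hahn--Banach and Riesz theorems, $\Lambda(p)=\int p\,d\sigma$ for a signed measure $\sigma$ on $[A,B]$ of total variation at most $\eta\lambda$. Split $\sigma(dx)/x$ into positive and negative parts $\tau^+$ and $\tau^-$, with masses $t^+$ and $t^-$. Then $t:=t^++t^-\le\eta\lambda/A\le\eta$ and $\int x\,d\tau^\pm\le\eta\lambda$.

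\emph{The variables.} With probability $1/(1+t)$, independently of $N$, set $U=N'$ and $V=\lambda'$. Otherwise draw $U$ from $(\tau^-+t^+\delta_0)/t$ and $V$ from $(\tau^++t^-\delta_0)/t$. Then
\[
\E|U-N|\le\E|N'-N|+t\lambda+\int x\,d\tau^-\le3\eta\lambda,
\]
and the same calculation bounds $\E|V-\lambda|$.

\emph{Indistinguishability.} Let $\Delta_j=\E U^j-\E V^j$. For $1\le j\le L$,
\[
(1+t)\Delta_j=\Lambda(x^{j-1})-\int x^{j-1}d\sigma=0 .
\]
Both variables lie in $[0,B]$ and have mean at most $3\lambda\le B\lambda$, so $|\Delta_j|\le\lambda B^j$ for all $j\ge1$. Expand each Poisson probability $e^{-\theta u}(\theta u)^i/i!$ in powers of $u$, and sum over $i$. This bounds the TV distance by
\[
\sum_{j>L}\frac{(2\theta)^j|\Delta_j|}{j!}\le\lambda\sum_{j>L}\Big(\frac{2e\theta B}j\Big)^j\le\lambda2^{-L},
\]
where we used $\theta B\le0.08L$.
\end{proof}

The next lemma, with $\gamma=4\eps$, and Corollary~\ref{cor:occam}(1) prove Theorem~\ref{thm:main}(4).

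\begin{lemma}
For $\gamma\in(0,1/2)$ and $M=\mest(\gamma/4)+1$, we have $\memp(\gamma)=O(\gamma^{-4}M\log(M/\gamma))$.
\end{lemma}
\begin{proof}
Put $\eta=\gamma/4000$. Suppose that $n\ge\eta^{-2}$ and that some input $P$ has $a:=\E\,\err(S_n)<\err(P)-\gamma$. Let $L=\lceil\log_2(100n)\rceil$ and $\theta=\eta^4/(100L)$. It suffices to show $\theta n<100M$, since this gives $n/\log n=O(M/\gamma^4)$.

Draw an infinite sequence of independent examples from $P$. Let $\widehat P$ be the empirical distribution of the first $n$. Let $N_z$ count the occurrences of $z$ among the first $\Poi(n)$. The $N_z$ are independent with laws $\Poi(nP(z))$, and $\E\sum_z|N_z/n-\widehat P(z)|\le n^{-1/2}\le\eta$.

Apply Lemma~\ref{lem:moments} independently to each $N_z$, and define random measures on $\supp(P)$ by $u(z)=U_z/n$ and $v(z)=V_z/n$. Then $\E\|u-\widehat P\|_1\le4\eta$ and $\E\|v-P\|_1\le3\eta$. By Markov's and McDiarmid's inequalities, with probability at least $0.97$,
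\[
\|u-\widehat P\|_1\le400\eta,\qquad\|v-P\|_1\le400\eta,\qquad\err(\widehat P)\le a+2\eta .
\]
On this event $u$ and $v$ have mass at least $0.9$, and their normalizations $\bar u,\bar v$ are inputs. Normalizing at most doubles the two distances above, so
\[
\err(\bar u)\le a+802\eta,\qquad \err(\bar v)\ge a+\gamma-800\eta .
\]
These two thresholds are more than $\gamma/2$ apart.

Consider observing counts $(\Poi(\theta U_z))_z$ or counts $(\Poi(\theta V_z))_z$. Each is a product distribution over $z$, so their TV distance is at most $n2^{-L}\le0.01$. Given $u$, the first vector, listed in random order, consists of $\Poi(\theta n\|u\|_1)$ independent draws from $\bar u$. The same holds for the second vector and $v$.

If $\theta n\ge100M$, then on the event above we have at least $M$ draws with probability at least $0.99$. Running the estimator and comparing its output to the midpoint of the two thresholds identifies either case with probability at least $0.7$. This contradicts the bound on the TV distance.
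\end{proof}

\appendix

\section{A VC-Style Version of the Dimension}\label{app:td}

Points $x_1,\dots,x_s$ are VC-shattered when every way of choosing one example from each contradictory pair $\{(x_i,0),(x_i,1)\}$ is realizable. We again replace the pairs by contradictions that a function can produce.

\begin{definition}[Transversal Dimension]
Inputs $P_1,\dots,P_s$, all labelled by the same function, are \emph{$\eps$-shattered} if
\[
\err(z_1,\dots,z_s)\le\min_i\err(P_i)-\eps\qquad\text{for all }z_1\in\supp(P_1),\dots,z_s\in\supp(P_s).
\]
Let $\TD_\eps(\cH)$ be the supremum of all such $s$, or $0$ if there are none.
\end{definition}

\begin{theorem}\label{thm:td}
For $\eps\in(0,1/10)$, we have $\TD_{2\eps}(\cH)\le\memp(\eps)/\eps$ and $\WD_{4\eps}(\cH)=O((\TD_\eps(\cH)+1)^2/\eps^6)$.
\end{theorem}

With Theorem~\ref{thm:main}, this shows that the transversal dimension also characterizes testability, with polynomial bounds. We need a Sauer--Shelah lemma of the kind found in \cite{KM78,DSS15}. Fix $0\le\ell<s$. A \emph{box} of $\mathcal A\subseteq[s]^k$ consists of a set $I\subseteq[k]$ and sets $J_i\subseteq[s]$ of size $\ell+1$, for $i\in I$, such that every point of $\prod_{i\in I}J_i$ extends to a member of $\mathcal A$.

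\begin{claim}\label{clm:sauer}
$|\mathcal A|\le\sum_{\text{boxes of }\mathcal A}\ell^{\,k-|I|}$, where $0^0=1$.
\end{claim}
\begin{proof}
We induct on $k$, the case $k=0$ being trivial. Let $\mathcal A'$ be the projection of $\mathcal A$ to the first $k-1$ coordinates. For $J\subseteq[s]$ of size $\ell+1$, let $\mathcal A_J$ be the set of prefixes that extend by every element of $J$. Since $u\le\ell+\binom u{\ell+1}$ for every integer $u\ge0$, we have $|\mathcal A|\le\ell|\mathcal A'|+\sum_J|\mathcal A_J|$. Each box of $\mathcal A'$ is a box of $\mathcal A$ with $k\notin I$. Each box of $\mathcal A_J$ extends to a box of $\mathcal A$ with $J_k=J$. Now apply the induction hypothesis to each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
\emph{First inequality.} Let $P_1,\dots,P_s$ be $2\eps$-shattered, and put $a=\min_i\err(P_i)-2\eps$. Their average $P$ is an input with $\err(P)\ge a+2\eps$, by concavity. Draw independent $z_i\sim P_i$, and choose $h$ that errs on at most an $a$ fraction of them.

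To generate $S_n$, draw $n$ independent uniform indices in $[s]$. Use $z_i$ at the first occurrence of index $i$, and a fresh draw from $P_i$ at later occurrences. The expected fraction of repeats is at most $n/s$, so $h$ shows that $\E\,\err(S_n)\le a+n/s$. For $n=\memp(\eps)$ this forces $n/s\ge\eps$.

\emph{Second inequality.} Let $s=\TD_\eps(\cH)+1$ and $\err(P)>4\eps$. We first decompose $P$. Start with $R=P$, and repeat the following step while $\err(R)>3\eps$. Since $s$ copies of the normalization of $R$ are not $\eps$-shattered, some $s$-tuple in $\supp(R)$ has error more than $2\eps$. Subtract from $R$ the largest multiple of the empirical distribution of this tuple that keeps $R$ nonnegative.

Each step shrinks the support, so the process ends. The total mass subtracted is then more than $\eps$. Thus a draw from $P$ can be generated as follows. With probability $w>\eps$, choose a random $s$-tuple of error more than $2\eps$ and return a uniformly random entry. Otherwise draw from the remainder.

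Generate $S_N$ in this way. Condition on the number $k\sim\mathsf{Bin}(N,w)$ of draws of the first kind, and on their tuples. Let $\mathcal A\subseteq[s]^k$ be the set of choices of entries that are realizable, and put $\ell=\lfloor(1-\eps)s\rfloor$.

Any $\ell+1$ entries of one tuple have error more than $\eps$, because fewer than $\eps s$ entries were removed. A box of $\mathcal A$ with $|I|\ge s$ would therefore give $s$ inputs that are $\eps$-shattered. So all boxes have $|I|<s$, and Claim~\ref{clm:sauer} gives
\[
\frac{|\mathcal A|}{s^k}\le\sum_{i<s}\binom ki2^{si}(1-\eps)^{k-i}\le(1-\eps)^k\,2^{s^2}\sum_{i<s}\binom Ni .
\]
With $\delta=\eps^2/2$, we have $\sum_{i<s}\binom Ni\le\delta^{-s}e^{\delta N}$ and $\E(1-\eps)^k\le e^{-2\delta N}$. Hence $S_N$ is realizable with probability at most $2^{s^2}\delta^{-s}e^{-\delta N}$. Apply Lemma~\ref{lem:potential} at scale $4\eps$ with $b=O(s^2/\eps)$.
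\end{proof}

\section{Missing Proofs for Table~\ref{tab}}\label{app:examples}

Let $\eps$ be a sufficiently small constant. Uniform convergence gives $\memp(\eps)=O((\VC(\cH)+1)/\eps^2)$ \cite{SB14}. So $\WD_\eps(\cH)=O(\VC(\cH)+1)$ by Corollary~\ref{cor:occam}, which gives the upper bounds on the dimension in the last four rows.

\paragraph{Free labels.} Every witness contains an example $(x,0)$ with $x_1=1$. This example is not realizable, so the dimension is $0$.

\paragraph{Monotone functions.} The VC-shattered sets are the antichains, so $\VC=\Theta(2^n/\sqrt n)$ by Sperner's theorem. Let $y$ range over the $N=\Theta(2^n/\sqrt n)$ points of a middle layer of $\zo^{n-1}$. Let $\cD$ be uniform on the points of the pairs $\{y0,y1\}$, and set $f(y0)=1$ and $f(y1)=0$.

At each node, branch on the examples of $f$ in the pairs that the path has not yet touched. Every monotone function errs on each pair, so this is a $\frac14$-witness while fewer than $N/2$ pairs are touched. Every path is an antichain, and is therefore realizable. Thus $\WD_{1/4}\ge\lfloor N/2\rfloor$. The class is $2$-local, so Theorems~\ref{thm:local} and~\ref{thm:main}(3) give $\mtest(\eps)=\Theta(2^{n/2}/n^{1/4})$.

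\paragraph{Juntas.} Let $\cD$ be uniform on the first $k+1$ bits, with the other bits fixed, and let $f$ be the parity of those $k+1$ bits. Pair the points along bit $k+1$, and again branch on the untouched pairs. Every $k$-junta errs on half of $\cD$, so this is a $\frac14$-witness while fewer than $2^k/4$ pairs are touched. Every path is realized by a junta on the first $k$ bits. Thus $\WD_{1/4}\ge2^{k-2}$. The term $\log\binom nk$ follows from Theorem~\ref{thm:main}(1) and the $\Omega(\log\binom nk)$ testing lower bound in \cite{BHK25}.

\paragraph{Bounded support.} Under the uniform distribution, the set of all examples $(x,1)$ is a $\frac12$-witness, and any $N$ of them are realizable. So $\WD_{1/2}\ge N$. The distance to the class is the mass of the positive examples outside the $N$ heaviest. This can be estimated from $O(N/\log N)$ samples, because that many suffice to learn the sorted probabilities of a distribution on $[10N]$ to any constant $\ell_1$ error \cite{VV11}. Thus the logarithm in Theorem~\ref{thm:main}(4) is necessary.

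\paragraph{Halfspaces.} Testing requires $\Omega(n)$ samples even on the hypercube \cite{CFHPS26}, and $\VC\le n+1$. By Theorem~\ref{thm:main}(1), and since estimation implies testing, the dimension and both sample complexities are $\Theta(n)$.

\end{document}
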